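# A Memory Gradient Method without Line Search and Its Step-size Threshold for Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

### Abstract

Zhang's memory gradient method scales its steps by the largest secant quotient observed so far and then checks them by a line search. We ask how long a step the secant estimate can protect by itself. The objective is assumed to be convex, with a minimizer and a globally Lipschitz gradient. We first prove that the line search can be deleted in the whole parameter range of the method. We then fix the memory weight $\beta\in[0,1)$ and the step factor $\tau$ separately, and prove convergence for $\tau\le\sqrt{2(1+\beta)}$. Over all dimensions, this bound is best possible if and only if $\beta=\cos(2\pi/K)$ for an integer $K\ge4$. For every $\beta$, the square of the threshold exceeds $2(1+\beta)$ by an amount comparable, within absolute constant factors, to $\beta(1-\beta)\operatorname{dist}(2\pi/\arccos\beta,\mathbb Z)$.

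**Keywords:** Convex optimization, Memory gradient method, Heavy-ball method, Secant estimate, Global convergence

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable. For an iterate $x_k$ we write $g_k=\nabla f(x_k)$ and $F_k=f(x_k)-\min f$. Memory gradient methods (Miele and Cantrell, 1969) combine $g_k$ with the previous search direction. The method of Zhang (n.d.) has the form

$$d_k=-(1-\beta_k)g_k+\beta_kd_{k-1},\qquad x_{k+1}=x_k+\frac{\tau_k}{L_k}d_k, \tag{2}$$

$$L_{k+1}=\max\left(L_k,\frac{\|g_{k+1}-g_k\|}{\|x_{k+1}-x_k\|}\right), \tag{3}$$

where $\beta_k=\tau_k$ is found by backtracking with the test of Shi and Shen (2005). Zhang proves that $g_k\to0$ without assuming convexity. His proof rests on the test and uses only upper and lower bounds on $L_k$. This leaves open what (3) contributes. Is it a sufficient safeguard by itself, and for how large a factor $\tau_k$?

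Without memory, secant quotients are known to replace the line search on convex problems (Malitsky and Mishchenko, 2020; Latafat, Themelis and Patrinos, 2023). Those rules let the step grow and need only a locally Lipschitz gradient. One family in the second paper tolerates a product of step-size and secant quotient up to $\sqrt{2-1/q}$, where $q>1$ is a parameter. Thus our sufficient constant $\sqrt2$ for $\beta=0$ already appears there as a limit. There are also methods of Nesterov type without line search, which have accelerated rates (Li and Lan, 2023). Our subject is the stability of (2)–(3), and we claim no acceleration.

When $\beta_k=\beta$, $\tau_k=\tau$ and $L_k$ are constant, (2) is the heavy-ball method. If $L_k$ is a true Lipschitz constant, $\tau<2$ is admissible on convex problems (Ghadimi, Feyzmahdavian and Johansson, 2015). Goujaud, Taylor and Dieuleveut (2023) constructed heavy-ball cycles on regular polygons. The closest work is that of Pasechnyuk-Vilensky and Takáč (2026). For prescribed Lipschitz and strong convexity constants, they characterize convergence by a linear feasibility problem over spectral measures. They also show that the certificate built from consecutive iterates is tight when its contact frequency is $2\pi/K$.

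We take three devices from this literature: convexity inequalities at several time lags (Zames and Falb, 1968), sums of rotating sequences, and an extra coordinate that starts a cycle. The last is due to Pasechnyuk-Vilensky and Takáč. The results cited do not settle our question, because (3) controls the gradient only between consecutive iterates, and the true Lipschitz constant may be arbitrarily larger than $\lim L_k$.

For $\beta\in[0,1)$ put

$$\theta=\arccos\beta,\qquad \delta=\operatorname{dist}(2\pi/\theta,\mathbb Z),\qquad \Delta=\beta(1-\beta)\delta .$$

With constant $\beta$ and $\tau$, we prove that (2)–(3) converges on every convex function with a minimizer and a globally Lipschitz gradient if

$$\tau^2\le2(1+\beta)+10^{-5}\Delta .$$

It fails on some such function on $\mathbb R^5$ if

$$\tau^2>2(1+\beta)+28\Delta .$$

The two constants are not optimized. When $\beta=\cos(2\pi/K)$ the bounds coincide, and the threshold is exactly $2\cos(\pi/K)$.

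Section 2 states the algorithm and its basic properties. Section 3 proves convergence, both for Zhang's parameters and for constant ones. Section 4 constructs the counterexamples.

## 2. Memory Gradient Method without Line Search

Our hypotheses are the following.

**(H1)** The function $f$ is convex and has a minimizer.

**(H2)** The gradient of $f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.

They imply (Nesterov, 2004, Theorem 2.1.5) that for all $x,y$,

$$f(x)-f(y)+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le\nabla f(x)^T(x-y). \tag{4}$$

**Algorithm:** Choose $x_0\in\mathbb R^n$, $L_0>0$ and one of Rules A and B. Set $d_{-1}=-g_0$ and $k=0$.

**Step 1** Terminate if $g_k=0$.

**Step 2** Compute $d_k$ and $x_{k+1}$ from (2), with the following parameters.

- *Rule A* (with $0<\rho<1$): $\beta_k=\tau_k=s_k$, where $s_0=1$ and $s_k=\dfrac{\rho\|g_k\|^2}{\|g_k\|^2+|g_k^Td_{k-1}|}$ for $k\ge1$.
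- *Rule B* (with $0\le\beta<1$, $\tau>0$): $\beta_k=\beta$ and $\tau_k=\tau$.

**Step 3** Compute $L_{k+1}$ from (3), with $L_{k+1}=L_k$ if $d_k=0$.

**Step 4** Increase $k$ by one and return to Step 1.

Rule A is Zhang's algorithm with the first trial point always accepted. His parameter range is $0<\rho<2/3$. Neither rule uses function values or the constant $L$. We write $t_k=\tau_k/L_k$ and $q_k=L_{k+1}/L_k$.

**Lemma 1** If (H2) holds and the algorithm does not terminate, then $L_k$ is nondecreasing and bounded, $q_k\to1$, and

$$\|g_{k+1}-g_k\|\le\tau_kq_k\|d_k\|. \tag{5}$$

**Proof** By (3), $L_k\le L_{k+1}\le\max(L_0,L)$ and $\|g_{k+1}-g_k\|\le L_{k+1}t_k\|d_k\|$. ∎

**Lemma 2** Under Rule A with $0<\rho<1/\sqrt2$, there is $\epsilon>0$ such that for all $k\ge1$ we have $\|d_k\|\ge(1-\rho)\|g_k\|$ and

$$(\rho^2+s_k^2+\epsilon)\|d_k\|^2+s_kg_k^Td_k\le\rho^2\|d_{k-1}\|^2. \tag{6}$$

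**Proof** By homogeneity let $\|g_k\|=1$. Write $d_{k-1}=-ag_k+y$ with $y\perp g_k$. Then

$$s:=s_k=\frac{\rho}{1+|a|},\qquad d_k=-mg_k+sy,\qquad m=1-s+sa .$$

Since $s|a|=\rho-s$, we have $1-\rho\le m\le1+\rho-2s$. This gives the first claim, and also $sm\le(1+\rho)^2/8<3/8$.

The terms in $\|y\|^2$ satisfy (6) for small $\epsilon$, because $(\rho^2+s^2)s^2\le2\rho^4<\rho^2$. As $m<2$, it remains to show that

$$D(a)=sm(1-sm)-\rho^2(m^2-a^2)$$

has a positive infimum. The function $D$ is continuous and tends to $+\infty$ with $|a|$, so it suffices to show $D>0$. This is clear if $|a|\ge m$. Otherwise $0<m-|a|\le(1-s)(1-|a|)$. Using $\rho(1-s)=s(1+|a|-\rho)$, we get

$$\rho^2(m^2-a^2)\le2\rho(1+|a|-\rho)(1-|a|)\,sm\le2\rho\left(1-\frac\rho2\right)^2sm\le\frac{16}{27}sm .$$

Since $16/27<5/8<1-sm$, again $D(a)>0$. ∎

The constant $2(1+\beta)$ comes from the next identity.

**Lemma 3** Let $0\le\beta<1$, and let $g_k,d_k$ be any vectors with $d_k=-(1-\beta)g_k+\beta d_{k-1}$. Put

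$$r_k=d_{k+1}-2\beta d_k+d_{k-1},\qquad U_k=\|d_k\|^2+\frac{\beta}{1-\beta}\|d_k+d_{k-1}\|^2 .$$

Then

$$\|g_{k+1}-g_k\|^2=2(1+\beta)\|d_k\|^2+2(1+3\beta)g_{k+1}^Td_k+\frac{\beta\|r_k\|^2}{(1-\beta)^2}+U_{k+1}-U_k. \tag{7}$$

**Proof** Let $a=d_{k+1}$, $b=d_k$, $c=d_{k-1}$. Then $(1-\beta)g_{k+1}=\beta b-a$ and $(1-\beta)(g_k-g_{k+1})=a-(1+\beta)b+\beta c$. Expansion gives

$$(1-\beta)\|g_{k+1}-g_k\|^2-\frac{\beta\|r_k\|^2}{1-\beta}=\|a\|^2+(1+3\beta+4\beta^2)\|b\|^2-\beta\|c\|^2-2(1+2\beta)a^Tb-2\beta b^Tc,$$

$$(1-\beta)(U_{k+1}-U_k)=\|a\|^2-(1-\beta)\|b\|^2-\beta\|c\|^2+2\beta a^Tb-2\beta b^Tc .$$

The difference of the right sides is $2(1-\beta^2)\|b\|^2+2(1+3\beta)(\beta b-a)^Tb$. Dividing by $1-\beta$ gives (7). ∎

To compare iterates that are $j$ steps apart, we use the Chebyshev polynomials $T_i(\cos\omega)=\cos i\omega$ and define

$$P_j=\sum_{i=0}^{j-1}(\beta T_i-T_{i+1})=1-T_j-(1-\beta)\sum_{i=0}^{j-1}T_i. \tag{8}$$

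In particular $P_1(u)=\beta-u$.

**Lemma 4** For $0<\omega\le\pi$ define $\gamma=\gamma(\omega)\in[0,\pi/2)$ by $\tan\gamma=\tan^2(\theta/2)\cot(\omega/2)$. Then

$$P_j(\cos\omega)=\frac{1+\beta}{2}\left(1-\frac{\cos(j\omega-\gamma)}{\cos\gamma}\right). \tag{9}$$

If $\omega>\theta/2$, then $\gamma<\theta$ and $P_j(\cos\omega)\ge-\frac32(1-\beta)$. If $\omega>\theta$, then $P_j(\cos\omega)\ge-\frac14(1-\beta)$.

**Proof** Formula (9) follows from (8) and the identities

$$2\sum_{i=0}^{j-1}\cos i\omega=1-\cos j\omega+\cot\frac\omega2\,\sin j\omega,\qquad \tan^2\frac\theta2=\frac{1-\beta}{1+\beta}.$$

Put $Q=\tan(\theta/2)\cot(\omega/2)$. Since $\sec\gamma-1\le\frac12\tan^2\gamma$, (9) gives $P_j(\cos\omega)\ge-\frac14(1-\beta)Q^2$.

If $\omega>\theta$, then $Q<1$. If $\omega>\theta/2$, then $Q<2/(1-\tan^2(\theta/4))\le1+\sqrt2<\sqrt6$. For $\theta<\pi/2$ this also gives $\tan\gamma=Q\tan(\theta/2)<\tan\theta$. For $\theta=\pi/2$, the inequality $\gamma<\theta$ holds by definition. ∎

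## 3. Global Convergence

If the algorithm terminates under (H1), it has found a minimizer. In this section we assume that it generates an infinite sequence $\{x_k\}$.

**Lemma 5** If (H1) and (H2) hold and $\sum\|d_k\|^2<\infty$, then under either rule $\{x_k\}$ converges to a minimizer. Under Rule B we also have $\sum F_k<\infty$.

**Proof** There are constants $b<1$ and $\bar t$ with $\beta_k\le b$ for $k\ge1$ and $t_k\le\bar t$ for all $k$. By (2), $g_k\to0$. Let $x^*$ be any minimizer, and put $v_k=d_k^T(x_k-x^*)$ and $v_k^+=\max(v_k,0)$. From (2) and $g_k^T(x_k-x^*)\ge F_k$ we obtain

$$v_k+(1-b)F_k\le b\,v_{k-1}^++b\,\bar t\,\|d_{k-1}\|^2,\qquad k\ge1. \tag{10}$$

Hence $\sum v_k^+<\infty$. The identity

$$\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2=2t_kv_k+t_k^2\|d_k\|^2$$

now shows that $\|x_k-x^*\|$ converges and that $\sum t_k|v_k|<\infty$. So $\{x_k\}$ has a cluster point, which is a minimizer because $g_k\to0$. Taking this point as $x^*$ proves convergence.

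Under Rule B, $\inf t_k>0$. Thus $\sum|v_k|<\infty$, and (10) gives $\sum F_k<\infty$. ∎

**Theorem 1** If (H1) and (H2) hold and Rule A is used with $0<\rho<1/\sqrt2$, then $\{x_k\}$ converges to a minimizer and $F_k=O(1/k)$.

**Proof** By convexity and (5),

$$F_{k+1}-F_k\le t_kg_{k+1}^Td_k\le\frac{s_kg_k^Td_k+q_ks_k^2\|d_k\|^2}{L_k}.$$

Let $\Psi_k=F_k+\rho^2\|d_{k-1}\|^2/L_k$. Lemma 2 gives

$$\Psi_{k+1}\le\Psi_k-\frac{\epsilon-(q_k-1)}{L_k}\|d_k\|^2,\qquad k\ge1 .$$

By Lemma 1, the coefficient of $\|d_k\|^2$ has a positive limit. Therefore $\sum\|d_k\|^2<\infty$, and Lemma 5 applies.

By Lemma 2 and (5), $\|g_{k+1}\|=O(\|d_k\|)$. Since $F_{k+1}\le\|g_{k+1}\|\,\|x_{k+1}-x^*\|$, we get $\Psi_{k+1}=O(\|d_k\|)$. So there is $c>0$ with $\Psi_{k+1}+c\Psi_{k+1}^2\le\Psi_k$ for large $k$. Then $1/\Psi_{k+1}-1/\Psi_k\ge c/(1+c\Psi_{k+1})$, and $\Psi_k=O(1/k)$ follows. ∎

**Theorem 2** Let (H1) and (H2) hold, and let Rule B be used.

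(i) If $\tau^2\le2(1+\beta)$, then $\{x_k\}$ converges to a minimizer, $\sum F_k<\infty$ and $F_k=o(1/k)$.

(ii) If $\tau^2\le2(1+\beta)+10^{-5}\Delta$, then $\{x_k\}$ converges to a minimizer and $\sum F_k<\infty$.

**Proof** The steps $t_k$ are nonincreasing and have a limit $t_\infty>0$. Put

$$\Phi_k=t_kU_k+2(1+3\beta)F_k .$$

Multiply (7) by $t_k$ and use (4) with $x=x_{k+1}$, $y=x_k$. This gives

$$\Phi_{k+1}-\Phi_k+2(1+\beta)t_k\|d_k\|^2+\frac{\beta t_k\|r_k\|^2}{(1-\beta)^2}\le\left(t_k-\frac1L\right)\|g_{k+1}-g_k\|^2 .$$

We have $t_k-1/L\le t_k(1-1/(Lt_0))$. So by Lemma 1 there is $\chi<1$ such that, for large $k$,

$$\Phi_{k+1}-\Phi_k\le t_k\left[\big(\chi\tau^2-2(1+\beta)\big)\|d_k\|^2-\beta\|r_k\|^2\right]. \tag{11}$$

(i) By (11), $\sum\|d_k\|^2<\infty$ and $\Phi_k$ is eventually nonincreasing. Lemma 5 gives convergence and $\sum F_k<\infty$. Hence $\sum\Phi_k<\infty$, and monotonicity gives $k\Phi_k\to0$.

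(ii) In view of (i) we may assume that $\beta>0$, $\delta>0$ and

$$\tau^2=2(1+\beta)+\beta\varepsilon,\qquad 0<\varepsilon\le10^{-5}(1-\beta)\delta .$$

By Lemma 5 it suffices to derive a contradiction from $\sum\|d_k\|^2=\infty$. We shall see that (7) forces the directions to oscillate with frequency close to $\theta$, and that this violates convexity after one full turn. Put

$$J=\lceil2\pi/\theta\rceil,\qquad \eta=(1-\beta)\varepsilon,\qquad \lambda=1+2\eta .$$

Since $J\ge5$, $J\theta\le5\pi/2$ and $1-\beta\le\theta^2/2$, we have

$$J^2(1-\beta)\le31,\qquad J(1-\beta)\le7. \tag{12}$$

*A growth bound.* From $2(1+\beta)d_k=(d_{k+1}+d_k)+(d_k+d_{k-1})-r_k$ we get

$$\|d_k\|^2\le\frac34\left(\frac{1-\beta}{\beta}(U_k+U_{k+1})+\|r_k\|^2\right).$$

For large $k$ we have $t_k\le\frac43t_{k+1}$, so (11) yields $\Phi_{k+1}-\Phi_k\le\eta(\Phi_k+\Phi_{k+1})$. As $(1+\eta)/(1-\eta)<\lambda^2$, it follows that $\sum\lambda^{-2k}\Phi_k<\infty$. All the weighted series below therefore converge absolutely.

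*Weighted sums.* For a positive integer $N$ let

$$w_k=\lambda^{-\max(k-N,0)},\qquad S=\sum_{k\ge0}w_k^2\|d_k\|^2,\qquad R=\frac1S\sum_{k\ge0}w_k^2\|r_k\|^2,$$

$$A_j=\frac1S\sum_{k\ge j-1}w_k^2\sum_{i=0}^{j-1}g_{k+1}^Td_{k-i}\qquad(j=1,J).$$

The symbols $o$ and $O$ now refer to $N\to\infty$, with everything else fixed. By assumption $S\to\infty$. Convexity gives

$$\sum_{i=0}^{j-1}t_{k-i}\,g_{k+1}^Td_{k-i}=g_{k+1}^T(x_{k+1}-x_{k+1-j})\ge F_{k+1}-F_{k+1-j}.$$

Multiply by $w_k^2$ and sum over $k\ge j-1$. The weights are nonincreasing, so the right side sums to at least $-(F_0+\dots+F_{j-1})$. On the left, replacing $t_{k-i}$ by $t_\infty$ costs $o(S)$, because $t_k\to t_\infty$ and $\sum_kw_k^2\|g_{k+1}\|\|d_{k-i}\|=O(S)$. Thus $A_j\ge-o(1)$.

Sum (7) with the same weights, using (5), $q_k\to1$ and $\sum w_k^2(U_{k+1}-U_k)\ge-U_0$. We obtain

$$2(1+3\beta)A_1+\frac{\beta R}{(1-\beta)^2}\le\beta\varepsilon+o(1).$$

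Consequently

$$A_J\ge-o(1),\qquad |A_1|\le\varepsilon+o(1),\qquad R\le(1-\beta)^2\varepsilon+o(1). \tag{13}$$

*The spectral measure.* Let $\tilde d_k=w_kd_k$ for $k\ge0$ and $\tilde d_k=0$ for $k<0$. By Parseval's identity there is a probability measure $\sigma$ on $[-1,1]$ with

$$\int T_i\,d\sigma=\frac1S\sum_k\tilde d_k^T\tilde d_{k-i}\qquad(i\ge0).$$

For $0\le i<j$, the ratios $w_k/w_{k-i}$ and $w_k^2/(w_{k+1}w_{k-i})$ differ from $1$ by at most $2j\eta$. Substitute $(1-\beta)g_{k+1}=\beta d_k-d_{k+1}$ in $A_j$, and apply the Cauchy–Schwarz inequality to the error in each of the resulting $2j$ sums. By (8),

$$\left|(1-\beta)A_j-\int P_j\,d\sigma\right|\le4j^2\eta+o(1).$$

Likewise, the sequence $(\tilde d_{k+1}-2\beta\tilde d_k+\tilde d_{k-1}-w_kr_k)_{k\ge1}$ has $\ell^2$ norm at most $4\eta\sqrt S$. Hence

$$4\int(u-\beta)^2d\sigma=\frac1S\sum_k\|\tilde d_{k+1}-2\beta\tilde d_k+\tilde d_{k-1}\|^2\le2R+32\eta^2+o(1).$$

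With (13), these estimates give, up to terms $o(1)$,

$$\int P_J\,d\sigma\ge-124\varepsilon,\quad \left|\int(u-\beta)\,d\sigma\right|\le5(1-\beta)\varepsilon,\quad \int(u-\beta)^2d\sigma\le3(1-\beta)^2\varepsilon. \tag{14}$$

*The contradiction.* By (8) and (12), $|P_J|\le9$ on $[-1,1]$. Markov's inequality states that $\max|P'|\le m^2\max|P|$ on $[-1,1]$ for a polynomial of degree at most $m$. So $|P_J'|\le9J^2$ and $|P_J''|\le9J^4$. Expand $P_J$ about $\beta$ by Taylor's formula, use (12) and (14), and let $N\to\infty$. We find

$$-P_J(\beta)\le\left(124+9\cdot31\cdot5+\tfrac92\cdot31^2\cdot3\right)\varepsilon\le15000\,\varepsilon\le0.15(1-\beta)\delta .$$

On the other hand, let $\xi=J-2\pi/\theta\in(0,1)$, so that $\xi(1-\xi)\ge\delta/2$. Since $\gamma(\theta)=\theta/2$, formula (9) and the concavity of the sine give

$$-P_J(\beta)=2\cos\frac\theta2\,\sin\frac{\xi\theta}2\,\sin\frac{(1-\xi)\theta}2\ge\frac{\xi(1-\xi)(1-\beta)}{\sqrt2}>\frac{(1-\beta)\delta}{3}.$$

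The two bounds are incompatible. ∎

**Remark** Convexity cannot be omitted from either theorem. Take $f(x)=-\sin x$ and $x_0=0$. Use Rule A with $\rho=1/2$ and $L_0=1/(8\pi)$, or Rule B with any $\beta,\tau$ and $L_0=\tau/(2\pi)$. Every iterate is then a multiple of $2\pi$, and $g_k=-1$ for all $k$.

## 4. Sharpness of the Step-size Bound

Write $2\pi/\theta=K+\phi$, where $K\ge4$ is a nearest integer and $|\phi|=\delta$. Let $\omega_1=2\pi/K$, and define $M$ and $\omega_2$ as follows.

- Case I ($\phi>0$): $M=\lfloor K/2\rfloor$ and $\omega_2=(1-1/M)\omega_1$.
- Case II ($\phi\le0$): $M=\lfloor K/2\rfloor-1$ and $\omega_2=(1+1/M)\omega_1$.

In both cases $2M\le K+\phi$ and $|\theta-\omega_1|=\omega_1\delta/(K+\phi)$. It follows that $\theta$ lies between $\omega_1$ and $\omega_2$, and that

$$|\theta-\omega_1|\le\tfrac14|\omega_2-\omega_1|,\qquad \theta/2<\omega_1,\omega_2\le\pi/M. \tag{15}$$

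Put $u_i=\cos\omega_i$ and

$$E=\frac{4\beta\,|u_1-\beta|\,|u_2-\beta|}{(1-\beta)^2}.$$

**Lemma 6** We have $E\le28\Delta$. If $\tau^2>2(1+\beta)+E$, there are sequences $z_k,a_k,b_k\in\mathbb R^4$ $(k\in\mathbb Z)$ of period $KM$ such that

$$z_{k+1}=z_k+a_k,\quad a_k=-(1-\beta)b_k+\beta a_{k-1},\quad \|a_k\|=1,\quad \|b_{k+1}-b_k\|\le\tau, \tag{16}$$

$$b_k^T(z_k-z_{k-j})>0\qquad(0<j<KM). \tag{17}$$

**Proof** We have $|\omega_1-\theta|=\theta\delta/K$, $\omega_1\le\frac98\theta$, $\omega_2\le2\omega_1$ and $M\ge K/5$. Hence

$$|u_1-\beta|\le\frac{9\theta^2\delta}{8K},\qquad |u_2-\beta|\le|u_2-u_1|\le\frac{10\,\omega_1^2}{K}.$$

Since $1/K=\omega_1/(2\pi)$ and $\theta^2\le\frac{\pi^2}{4}(1-\beta)$, the product is at most $0.46\,\theta^6\delta\le7(1-\beta)^3\delta$. Thus $E\le28\Delta$.

*The sequences.* Let $p_0=(\beta-u_1)/(u_2-u_1)$. This is the integral of $\sin$ from $\omega_1$ to $\theta$, divided by its integral from $\omega_1$ to $\omega_2$. By concavity, the mean of $\sin$ on the latter interval is at least half of its maximum there. In Case I it is at least three quarters of the maximum, since $\omega_1/2\le\omega_2<\omega_1\le\pi/2$. So (15) gives $0<p_0\le1/3$ in Case I and $0\le p_0\le1/2$ in Case II.

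Choose $p>0$ close to $p_0$, with $p<p_0$ in Case I and $p_0<p<0.7$ in Case II. Then $\bar u:=(1-p)u_1+pu_2<\beta$. Identify $\mathbb R^4$ with $\mathbb C^2$ and set

$$z_k=\left(\frac{\sqrt{1-p}\;e^{\mathrm ik\omega_1}}{e^{\mathrm i\omega_1}-1},\ \frac{\sqrt p\;e^{\mathrm ik\omega_2}}{e^{\mathrm i\omega_2}-1}\right),\qquad a_k=z_{k+1}-z_k,\qquad b_k=\frac{\beta a_{k-1}-a_k}{1-\beta}.$$

These sequences have period $KM$ and satisfy the three equalities in (16). Apply Lemma 3 to $b_k,a_k$. The corresponding $U_k$ is constant, so

$$\|b_{k+1}-b_k\|^2=2(1+\beta)+\frac{2(1+3\beta)(\beta-\bar u)}{1-\beta}+\frac{4\beta\left[(1-p)(u_1-\beta)^2+p(u_2-\beta)^2\right]}{(1-\beta)^2}.$$

The right side tends to $2(1+\beta)+E$ as $p\to p_0$. So the inequality in (16) holds when $p$ is close enough to $p_0$.

*Verification of (17).* By (8),

$$(1-\beta)\,b_k^T(z_k-z_{k-j})=(1-p)P_j(u_1)+pP_j(u_2)=:W_j .$$

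Let $\gamma_i=\gamma(\omega_i)$. By (9), $P_j(u_i)$ increases with the distance from $j\omega_i$ to $\gamma_i$ on the circle $\mathbb R/2\pi\mathbb Z$. It is positive when $j\omega_i$ lies outside the arc $[0,2\gamma_i]$. Lemma 4 and (15) give $\gamma_1<2\omega_1$ and $\gamma_2<\pi/M$. Also $K\omega_2\equiv\pm2\pi/M\pmod{2\pi}$. There are three possibilities.

(a) $j\equiv0\pmod K$. Then $P_j(u_1)=0$. As $0<j<KM$, the angle $j\omega_2$ is a nonzero multiple of $2\pi/M$ on the circle. It lies outside $[0,2\gamma_2]$, so $W_j>0$.

(b) $j\equiv1\pmod K$. Then $P_j(u_1)=P_1(u_1)$ and $j\omega_2\in\omega_2+(2\pi/M)\mathbb Z$. Since $|\omega_2-\gamma_2|\le\pi/M$, no point of this set is closer to $\gamma_2$ than $\omega_2$. Hence $W_j\ge W_1=\beta-\bar u>0$.

(c) $j\not\equiv0,1\pmod K$. Then $j\omega_1$ lies on the arc $[2\omega_1,(K-1)\omega_1]$, which does not contain $\gamma_1$. So $P_j(u_1)$ is at least the smaller of

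$$P_{K-1}(u_1)=1-\beta u_1\ge1-\beta\quad\text{and}\quad P_2(u_1)=(1+u_1)(1+\beta-2u_1).$$

In Case I, $0\le u_1<\beta$, so $P_2(u_1)\ge1-\beta$. Lemma 4 gives

$$W_j\ge(1-\beta)\left(1-p-\tfrac32p\right)>0 .$$

In Case II, $\omega_1\ge0.9\,\theta$, because either $K\ge5$, or $K=4$ and $\phi=0$. Hence $1-u_1\ge0.81(1-\beta)$ and $P_2(u_1)\ge0.6(1-\beta)$. As $\omega_2>\theta$, Lemma 4 gives

$$W_j\ge(1-\beta)\left(0.6(1-p)-\tfrac14p\right)>0 .$$

This proves (17). ∎

**Theorem 3** Let $0\le\beta<1$, $L_0>0$ and $\tau^2>2(1+\beta)+E$. The last condition holds in particular if $\tau^2>2(1+\beta)+28\Delta$. Then there are a strongly convex function $f\in C^\infty(\mathbb R^5)$ satisfying (H1) and (H2), and a point $x_0$, such that Rule B gives $L_k=L_0$ for all $k$ and $\inf_k\|g_k\|>0$.

**Proof** Multiplying $f$ and $L_0$ by the same positive constant does not change the iterates. So we may assume $L_0=\tau$. Take the sequences of Lemma 6, and for $\mu>0$ let

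$$\varphi_0(z)=\max_{0\le k<KM}\left\{b_k^T(z-z_k)+\frac\mu2\|z-z_k\|^2\right\}.$$

By (17), if $\mu$ is small, only the $k$th term attains the maximum near $z_k$. The function $\varphi_0-\frac\mu2\|\cdot\|^2$ is a maximum of finitely many affine functions, hence convex and globally Lipschitz. Convolve $\varphi_0$ with an even smooth probability density of small support. The result $\varphi$ is smooth and strongly convex, has a bounded Hessian, and satisfies $\nabla\varphi(z_k)=b_k$.

We add one coordinate, so that the prescribed start $d_0=-g_0$ enters the cycle without raising $L_k$. Let $\nu=\frac{1-\beta}{2(1+\beta)}\le\frac12$. For $y_0\ge1/\nu$ define

$$h_0=\nu y_0+1,\qquad y_{k+1}=y_k-h_k,\qquad h_{k+1}=(1-\beta)\nu y_{k+1}+\beta h_k .$$

We claim that $0\le h_k\le2\nu y_k$ for all $k$. This holds for $k=0$. If it holds for $k$, then $y_{k+1}\ge\frac{2\beta}{1+\beta}y_k\ge0$. Thus $\beta h_k\le(1+\beta)\nu y_{k+1}$, and the claim holds for $k+1$. In particular $y_k\le y_1$ for $k\ge1$.

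Put $v=-a_0-b_0$ and $B=\max_k|v^Tz_k|$. Fix $y_0$ so large that

$$h_0\ge\max\{2B+1,\ 2\|b_1+a_0\|+2\}.$$

Let $\psi$ be a smooth convex function with $\psi'=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Define

$$f(z,y)=\varphi(z)+\frac\nu2y^2+\psi(y+v^Tz-y_1-B).$$

This function is smooth and strongly convex, and its Hessian is bounded.

Set $x_k=(z_k,y_k)$ and $d_k=(a_k,-h_k)$ for $k\ge0$. The argument of $\psi$ is at least $1$ at $x_0$, and at most $0$ at $x_k$ for $k\ge1$. Hence

$$g_0=(-a_0,h_0)=-d_0,\qquad g_k=(b_k,\nu y_k)\quad(k\ge1).$$

So (2) holds with $\beta_k=\beta$ and $\tau_k/L_k=1$. It remains to check that (3) leaves $L_k=\tau$ unchanged. Since $\tau>1$,

$$\|g_1-g_0\|\le\|b_1+a_0\|+\nu h_0+1\le h_0\le\tau\|d_0\| .$$

For $k\ge1$, (16) gives

$$\|g_{k+1}-g_k\|^2\le\tau^2+\nu^2h_k^2\le\tau^2\|d_k\|^2 .$$

Therefore $\{x_k\}$ is the sequence generated by Rule B. Finally, (16) implies $\|b_k\|\ge1$, so $\|g_k\|\ge1$ for all $k$. ∎

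Call $\tau$ *admissible* for $\beta$ if Rule B terminates or converges to a minimizer for every $n$, every $f$ satisfying (H1) and (H2), every $x_0$ and every $L_0$. Let $\tau^*(\beta)$ be the supremum of the admissible values. Theorems 2 and 3 give the following result.

**Corollary** For every $\beta\in[0,1)$,

$$10^{-5}\Delta\le\tau^*(\beta)^2-2(1+\beta)\le28\Delta .$$

In particular, $\tau^*(\beta)=\sqrt{2(1+\beta)}$ if and only if $\beta=\cos(2\pi/K)$ for an integer $K\ge4$. For such a weight, $\tau$ is admissible if and only if $0<\tau\le2\cos(\pi/K)$.

For $K=4,5,6$ the exact thresholds are $\sqrt2$, $(1+\sqrt5)/2$ and $\sqrt3$. As $\beta\to1$, $\tau^*(\beta)$ tends to $2$, the classical factor for a known Lipschitz constant. At the remaining weights we have not determined $\tau^*$ exactly, but the explicit quantity $E$ can confine it closely. For example, at $\beta=0.9$ we have $\omega_1=\pi/7$ and $\omega_2=\pi/6$, and $1.949<\tau^*(0.9)<1.953$.

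## References

Ghadimi, E., Feyzmahdavian, H.R., and Johansson, M. (2015). Global convergence of the heavy-ball method for convex optimization, *European Control Conference*, 310–315.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

Latafat, P., Themelis, A., and Patrinos, P. (2023). On the convergence of adaptive first order methods: proximal gradient and alternating minimization algorithms, arXiv:2311.18431.

Li, T., and Lan, G. (2023). A simple uniformly optimal method without line search for convex optimization, arXiv:2310.10082.

Malitsky, Y., and Mishchenko, K. (2020). Adaptive gradient descent without descent, *Proc. 37th International Conference on Machine Learning*, PMLR 119: 6702–6712.

Miele, A., and Cantrell, J.W. (1969). Study on a memory gradient method for the minimization of functions, *J. Optim. Theory Appl.*, 3: 459–470.

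Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

Pasechnyuk-Vilensky, D., and Takáč, M. (2026). Two answers on heavy-ball dynamics, arXiv:2610.09912.

Shi, Z.J., and Shen, J. (2005). New inexact line search method for unconstrained optimization, *J. Optim. Theory Appl.*, 127: 425–446.

Zames, G., and Falb, P.L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, 6: 89–108.

Zhang, Zhiguang. (n.d.). A new method for unconstrained optimization problem, Department of Mathematics, Dezhou University.
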